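\documentclass[11pt,oneside]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setenumerate{label=(\alph*),topsep=0.3em,itemsep=0em}

\newcommand{\R}{\mathbb R}
\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathbb Y}
\newcommand{\DD}{\mathbb D}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Fo}{\mathbf F}
\newcommand{\Ro}{\mathbf R}
\newcommand{\Uo}{\mathbf U}
\newcommand{\pr}{\mathbf P}
\newcommand{\layer}{\bm\Pi}
\newcommand{\disc}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
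\newcommand{\set}[1]{\{#1\}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\id}{Id}

\title{How data-consistent can a neural network be?\\ A square root barrier for saturated measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned reconstruction is expected to reproduce its input data up to the noise level $\delta$. This is possible for linear measurements, and it is possible for pure saturation. We show that it fails for their composition, for the sole reason that neural networks are continuous. For the saturated sparse angle Radon transform with $n$ detector cells per angle, the smallest worst case residual of a continuous reconstruction on a ball of images is of order $\min\set{\sqrt n\,\delta,\sqrt\delta}$. For an arbitrary measurement matrix we determine the loss factor for the least favorable saturation levels exactly. It is the square root of the largest size of a minimal linearly dependent set of measurements. For general operators we derive the optimal rate in terms of the singular values. This rate is attained by a layer that can be appended to any trained network, never increases the reconstruction error, and yields a convergent regularization method.
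\end{abstract}

\section{Introduction}

Let $\XX$ be a real Hilbert space, let $\YY=\ell^2(I)$ for a finite or countable set $I$ of sensors, and let $\Ao\colon\XX\to\YY$ be bounded and linear. Sensor $i$ can only display values in a closed interval $C_i\ni0$, which may be unbounded. We call $C=\set{w\in\YY\mid w_i\in C_i\text{ for all }i}$ a box and denote by $\pr_K$ the metric projection onto a closed convex set $K$. Given a nonempty closed convex set $\DD\subseteq\XX$, we consider the problem
\begin{equation}\label{eq:ip}
\text{Estimate $x\in\DD$ from data $y$ with }\norm{\Fo(x)-y}\le\delta\,,\qquad\text{where }\Fo\coloneqq\pr_C\Ao\,.
\end{equation}
Data for which such an $x$ exists are called $\delta$-admissible.

A basic requirement on a reconstruction method $\Ro\colon\YY\to\DD$ is that it explains the data about as well as the true signal does,
\begin{equation}\label{eq:dc}
\norm{\Fo\Ro(y)-y}\le\tau\delta\qquad\text{for all $\delta$-admissible }y\,,
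\end{equation}
with a moderate constant $\tau$. This is the inequality behind Morozov's discrepancy principle \cite{EHN}. By the definition of admissibility, some mapping satisfies it with $\tau=1$. A neural network, however, is a continuous mapping. In this paper we ask how small the residual in \eqref{eq:dc} can be made by a continuous $\Ro$. We denote the optimal worst case value by $\disc(\delta)$.

\subsection*{Background}

For linear problems, property \eqref{eq:dc} is provided by classical regularization and is preserved by null space networks \cite{SAH} and their data-proximal variants \cite{FGH}. The recent survey \cite{HH} makes it the central requirement for learned reconstruction. Boink, Haltmeier, Holman and Schwab \cite{BHHS} extended this approach to nonlinear problems. They study families of continuous two-step networks which become data-consistent as $\delta\to0$, and they prove convergence and rates for the reconstruction error. Their examples are saturation and the saturated Radon transform with few angles, both of the form \eqref{eq:ip}. For noisy data they suggest projecting onto a tube $\set{x\mid\norm{\Fo(x)-\Fo(z)}\le r}$, and they note that this is stable if the tube is convex. For saturation the tubes are in general not convex, which leads to our question.

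Work on saturated measurements has addressed injectivity and stability of $\Fo$ \cite{AFGJR,AFRT}, fixed point algorithms \cite{CW} and self-supervised learning \cite{SJAT}. The closest upper bounds for the residual come from agnostic regression with a single neuron. There, gradient descent \cite{FCG} and minimization of the convex matching loss \cite{AHW,GGKS} give a squared error of order $\sqrt{\mathrm{OPT}}$. With $\mathrm{OPT}=\delta^2$ this corresponds to a residual of order $\sqrt\delta$, so the exponent $1/2$ as an upper bound is not new. The lower bounds in that area, such as \cite{DKMR}, concern computational complexity. Ours are unconditional and do not depend on the size or the training of a network.

It is classical that continuity restricts nonlinear approximation \cite{DHM}. In particular, the existence of continuous near best approximations forces strong geometric properties of the approximating set \cite{KKV,Tsarkov}. We are not aware of a result which determines the resulting loss for the range of a saturated linear map. The obstruction also differs from the trade-off between accuracy and stability in \cite{GAHA}, because we impose neither accuracy nor a bound on the Lipschitz constant.

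\subsection*{Optimal data consistency for saturated problems}

A reading slightly below the saturation level may be a perturbed saturated reading, and a saturated sensor can hide a large value. Redundant measurements may reveal that something is hidden without revealing where. A discontinuous method then saturates one suitable sensor. We show that a continuous method has to saturate many of them simultaneously for some data, and it pays for each one. This leads to the following results.
\begin{enumerate}
\item For finitely many sensors and $\DD=\XX$ we have $\disc(\delta)\le\sqrt{c(\Ao)}\,\delta$, where $c(\Ao)$ is the largest size of a minimal linearly dependent set of rows of $\Ao$. For every $\Ao$ there is a box for which equality holds (Theorem~\ref{thm:circuit}).
\item If $\DD$ lies in the ball of radius $\rho$, then $\disc(\delta)\le6\sqrt{\kappa}\,\delta$, where $\kappa$ is the first index $k$ at which the singular values of $\Ao$ satisfy $\rho\sigma_k<k\delta$. This is achieved without loss of accuracy (Theorem~\ref{thm:layer}). The bound improves on $\sqrt\delta$ for every compact operator, and it is optimal up to an absolute constant for every sequence of singular values (Theorem~\ref{thm:sharp}).
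\item For the Radon transform with a fixed set of at least two angles, $n$ detector cells per angle and a constant saturation level, we have
\[
\disc(\delta)\asymp\min\set{\sqrt n\,\delta,\sqrt\delta}
\]
on sufficiently large balls of images (Theorem~\ref{thm:radon}). Hence \eqref{eq:dc} cannot hold with a constant independent of resolution and noise level, even if the best of a fixed number of networks is selected.
\end{enumerate}

\subsection*{Outline}

Section~\ref{sec:disc} contains the fixed point lemma behind all lower bounds and the exact constant for finitely many sensors. In Section~\ref{sec:rates} we construct the layer and prove its convergence and optimality. Section~\ref{sec:radon} treats the saturated Radon transform. We end with a summary and some open points.

\section{Discrepancy of continuous reconstructions}\label{sec:disc}

We write $\Fo_i(x)=\pr_{C_i}((\Ao x)_i)$ for the reading of sensor $i$ and $B_\rho$ for the closed ball of radius $\rho$ around $0\in\XX$. Each $\pr_{C_i}\colon\R\to\R$ is nondecreasing and $1$-Lipschitz.

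\subsection{Optimal discrepancy}

In practice one may compute several reconstructions and keep the one with the smallest residual. The following definition includes this possibility.

\begin{definition}[Optimal discrepancy]
For $\delta>0$ and $N\ge1$ we set
\[
\disc_N(\delta)\coloneqq\inf_{\Ro_1,\dots,\Ro_N}\ \sup_{y}\ \min_{1\le\nu\le N}\norm{\Fo\Ro_\nu(y)-y}\,,
\]
where the $\Ro_\nu\colon\YY\to\DD$ are continuous and $y$ runs over all $\delta$-admissible data. We write $\disc=\disc_1$.
\end{definition}

The mappings may depend on $\delta$. Lower bounds for $\disc$ therefore apply to the regularizing networks of \cite{BHHS} with values in $\DD$ and any a priori parameter choice. Lower bounds for $\disc_N$ apply to any a posteriori choice among $N$ prescribed parameters.

\begin{example}[The two factors of $\Fo$]
If $\Ao=\id$ and $C\subseteq\DD$, then $\Ro=\pr_C$ shows that $\disc(\delta)\le\delta$. The same bound holds if $C=\YY$. Indeed, for $\eta>0$ the open sets
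\begin{equation}\label{eq:cover}
V_x\coloneqq\set{y\in\YY\mid\norm{\Fo(x)-y}<\dist(y,\Fo(\DD))+\eta}\,,\qquad x\in\DD\,,
\end{equation}
cover $\YY$. Take a subordinate locally finite partition of unity $(\lambda_x)$ and put $\Ro(y)=\sum_x\lambda_x(y)x$. For linear $\Fo$ the residual is a convex function of $x$, and so it is at most $\delta+\eta$ on admissible data.
\end{example}

\subsection{A fixed point lemma}

If $C_j=(-\infty,M_j]$, we say that $x$ saturates sensor $j$ if $(\Ao x)_j\ge M_j$. The next lemma is a variant of the Knaster--Kuratowski--Mazurkiewicz principle \cite{KKM}.

\begin{lemma}[Saturation alternative]\label{lem:alt}
Let $J\subseteq I$ consist of $k$ sensors with $C_j=(-\infty,M_j]$, let $1\le p\le k$ and let $h>0$. Suppose that $y\colon[0,h]^J\to\YY$ is continuous and that $y(u)$ is $\delta$-admissible whenever at least $p$ entries of $u$ vanish. Then for every $\eps>\disc_N(\delta)$ there are $u\in[0,h]^J$ and $x\in\DD$ with $\norm{\Fo(x)-y(u)}<\eps$ such that one of the following holds:
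\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3em]
\item\label{a1} $x$ saturates at least $(k-p+1)/N$ sensors in $J$.
\item\label{a2} Every sensor $j\in J$ saturated by $x$ has $u_j=h$.
\end{enumerate}
\end{lemma}

We will always take $y_j(u)=M_j-\zeta-u_j$ for $j\in J$, with some $\zeta>0$. Saturating sensor $j$ then causes an error $\zeta+u_j$ at that sensor.

\begin{proof}
Choose $\eps'<\eps$ and continuous $\Ro_1,\dots,\Ro_N$ such that for all admissible data one of them has residual at most $\eps'$. Put $x_\nu(u)=\Ro_\nu(y(u))$, and call $x_\nu(u)$ accepted if $\norm{\Fo(x_\nu(u))-y(u)}\le\eps'$. The functions
\[
g_j(u)\coloneqq\max_\nu\,\min\bigl\{(\Ao x_\nu(u))_j-M_j\,,\ \eps'-\norm{\Fo(x_\nu(u))-y(u)}\bigr\}\,,\qquad j\in J\,,
\]
are continuous, and $g_j(u)\ge0$ if and only if some accepted $x_\nu(u)$ saturates $j$. Let $m(u)$ be the $p$-th smallest of the numbers $u_j+g_j(u)$, which is also continuous in $u$. By Brouwer's theorem there is $u\in[0,h]^J$ with
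\begin{equation}\label{eq:fix}
u_j=\pr_{[0,h]}\bigl(u_j+g_j(u)-m(u)\bigr)\qquad\text{for all }j\in J\,.
\end{equation}
At least $p$ of the arguments on the right are nonpositive. Hence $p$ entries of $u$ vanish, $y(u)$ is admissible, and some $x_\nu(u)$ is accepted.

Suppose that $m(u)\ge0$. At least $k-p+1$ of the arguments in \eqref{eq:fix} are nonnegative. For these indices $u_j\le u_j+g_j(u)-m(u)$, and so $g_j(u)\ge0$. By the pigeonhole principle one accepted $x_\nu(u)$ satisfies \ref{a1}.

Suppose that $m(u)<0$. If $u_j<h$, then \eqref{eq:fix} gives $g_j(u)\le m(u)<0$. Thus every accepted $x_\nu(u)$ satisfies \ref{a2}.
\end{proof}

\subsection{The exact constant for finitely many sensors}

\begin{definition}[Circuits]
Let $I$ be finite. A circuit of $\Ao$ is a minimal set $J\subseteq I$ for which the rows $x\mapsto(\Ao x)_j$, $j\in J$, are linearly dependent. We denote the largest size of a circuit by $c(\Ao)$, and we put $c(\Ao)=1$ if there is none.
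\end{definition}

Equivalently, the circuits are the minimal supports of nonzero vectors in $\ker\Ao^*$. For more than $n$ rows in general position in $\R^n$ we have $c(\Ao)=n+1$.

We use the following Helly type theorem \cite[Theorem 22.6]{Rock}. If a subspace $L\subseteq\R^I$ does not meet a product $\prod_iT_i$ of nonempty intervals, then there is a nonzero $z\in L^\perp$ of minimal support with $\langle z,w\rangle>0$ for all $w\in\prod_iT_i$. We combine it with a thresholding step modeled on Hochbaum's rounding for covering problems \cite{Hochbaum}.

\begin{theorem}[Exact loss factor]\label{thm:circuit}
Let $I$ be finite and $\DD=\XX$.
\begin{enumerate}
\item For every box and every $\eta>0$ there is a continuous $\Ro\colon\YY\to\XX$ with
\[
\norm{\Fo\Ro(y)-y}\le\sqrt{c(\Ao)}\,\dist(y,\Fo(\XX))+\eta\qquad\text{for all }y\in\YY\,.
\]
In particular, $\disc(\delta)\le\sqrt{c(\Ao)}\,\delta$.
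\item There is a box such that $\disc(\delta)=\sqrt{c(\Ao)}\,\delta$ for all $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $c=c(\Ao)$.

(a) Let $(\lambda_x)$ be a locally finite partition of unity subordinate to \eqref{eq:cover}. Define continuous tolerances $t_i(y)>0$ by
\[
t_i(y)^2\coloneqq\eta^2+c\sum_x\lambda_x(y)\,|\Fo_i(x)-y_i|^2\,.
\]
Fix $y$. By monotonicity, $T_i(y)\coloneqq\set{w\in\R\mid|\pr_{C_i}(w)-y_i|<t_i(y)}$ is an interval. By Markov's inequality, the points $x$ with $(\Ao x)_i\notin T_i(y)$ have total weight $\sum\lambda_x(y)<1/c$. Therefore, for every set $J$ of at most $c$ sensors, some $x$ satisfies $(\Ao x)_j\in T_j(y)$ for all $j\in J$. In particular the intervals are nonempty.

We claim that $\range\Ao$ meets $\prod_iT_i(y)$. Otherwise there is $z\in\ker\Ao^*$, supported on a circuit $J$, such that $\langle z,\cdot\rangle$ is positive on this product. The point $x$ just found for $J$ then gives $\langle z,\Ao x\rangle>0$, a contradiction.

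It follows that the open sets $W_x\coloneqq\set{y\mid|\Fo_i(x)-y_i|<t_i(y)\text{ for all }i}$ cover $\YY$. Take a subordinate locally finite partition of unity $(\mu_x)$ and put $\Ro(y)=\sum_x\mu_x(y)x$. Since $T_i(y)$ is convex, it contains $(\Ao\Ro(y))_i$. Consequently
\[
\norm{\Fo\Ro(y)-y}^2\le\sum_it_i(y)^2\le|I|\eta^2+c\,\bigl(\dist(y,\Fo(\XX))+\eta\bigr)^2\,.
\]
Starting with a smaller $\eta$ gives the assertion.

(b) If $c=1$, take $C=\set0$. Otherwise let $z\in\ker\Ao^*$ have as its support a circuit $J$ of size $c$. Changing the sign of a row and reflecting its interval does not affect $\disc$, so we may assume $z_j>0$ on $J$. Let $C_j=(-\infty,0]$ for $j\in J$ and $C_i=\set0$ otherwise. Put $h=\sqrt c\,\delta$, and let $y_j(u)=-\delta-u_j$ on $J$ and $y_i(u)=0$ elsewhere.

Suppose that $u_i=0$ for some $i\in J$. The rows in $J\setminus\set i$ are independent, so there is $x$ with $(\Ao x)_j=y_j(u)$ for $j\in J\setminus\set i$. From $\langle z,\Ao x\rangle=0$ we get $(\Ao x)_i>0$, and hence $\norm{\Fo(x)-y(u)}=\delta$.

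Thus Lemma~\ref{lem:alt} applies with $p=N=1$ and any $\eps>\disc(\delta)$. In case \ref{a1} all $c$ sensors have error at least $\delta$, so $\eps>\sqrt c\,\delta$. In case \ref{a2} the relation $\langle z,\Ao x\rangle=0$ forces $x$ to saturate some sensor in $J$, so $\eps>h=\sqrt c\,\delta$.
\end{proof}

\section{Discrepancy rates}\label{sec:rates}

The factor $\sqrt{c(\Ao)}$ can grow without bound when a discretization is refined. We now derive estimates that do not depend on the number of sensors. The singular values of $\Ao$ are understood as the approximation numbers $\sigma_k=\inf\set{\norm{\Ao-\Ao_0}\mid\rank\Ao_0<k}$, so $\Ao$ need not be compact.

\begin{definition}[Effective dimension]
For $\rho,\delta>0$ we set
\[
\kappa(\delta)\coloneqq\min\set{k\ge1\mid\rho\,\sigma_k<k\delta}\,.
\]
\end{definition}

From $\sigma_k\le\norm\Ao$, and $\sigma_k=0$ for $k>\rank\Ao$, we obtain
\begin{equation}\label{eq:kappa}
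\kappa(\delta)\le1+\min\set{\rank\Ao,\ \rho\norm\Ao/\delta}\,.
\end{equation}
In Sections~\ref{sec:hull} and~\ref{sec:layer} we assume $\DD\subseteq B_\rho$.

\subsection{Convex hulls of tubes}\label{sec:hull}

For $t\ge0$ let $E_t(y)\coloneqq\set{x\in\DD\mid\norm{\Fo(x)-y}\le t}$, and let $K_t(y)$ be the closed convex hull of this tube. To bound the residual on $K_t(y)$ we shorten convex combinations. The next lemma combines Carath\'eodory's theorem with Maurey's approximation \cite{Pisier}. Related estimates are known in rounding \cite{Bansal} and in quadrature \cite{HOL}, and we give a direct proof of the form we need.

\begin{lemma}[Short convex combinations]\label{lem:short}
Let $\rank\Ao_0<k$ and $\rho\norm{\Ao-\Ao_0}\le\beta$ with $\beta>0$. For every finite convex combination $x=\sum_j\lambda_jx_j$ of points in $B_\rho$ there is a convex combination $x'$ of at most $3k$ of these points with $\norm{\Ao x-\Ao x'}\le2\beta/\sqrt k$.
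\end{lemma}

\begin{proof}
Put $z_j=(\Ao-\Ao_0)x_j$, so that $\norm{z_j}\le\beta$, and consider the quadratic form
\[
\Psi(v)\coloneqq2\beta^2\sum_jv_j^2-\Bigl\Vert\sum_jv_jz_j\Bigr\Vert^2\,.
\]
Let $\Lambda$ be the set of probability vectors $\mu$ with $\sum_j\mu_j\Ao_0x_j=\Ao_0x$ such that $\mu_j=\lambda_j$ if $\lambda_j>1/k$, and $\mu_j\le1/k$ otherwise. This set is compact and contains $\lambda$. Let $\mu$ maximize $\Psi(\mu-\lambda)$ over $\Lambda$, and put $x'=\sum_j\mu_jx_j$.

Let $S=\set{j\mid0<\mu_j<1/k}$. The vectors $v$ supported in $S$ with $\sum_jv_j=0$ and $\sum_jv_j\Ao_0x_j=0$ form a space $V$ of dimension at least $|S|-k$. For $v\in V$ and small $t$ we have $\mu\pm tv\in\Lambda$, so maximality gives $\Psi(v)\le0$. Summing over an orthonormal basis of $V$ yields
\[
2\beta^2(|S|-k)\le\sum_{j\in S}\norm{z_j}^2\le\beta^2|S|\,.
\]
Hence $|S|\le2k$. At most $k$ weights are at least $1/k$, so $\mu$ has at most $3k$ nonzero entries. Finally, $\Psi(\mu-\lambda)\ge\Psi(0)=0$ and $|\mu_j-\lambda_j|\le1/k$ give
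\[
\norm{\Ao x'-\Ao x}^2=\Bigl\Vert\sum_j(\mu_j-\lambda_j)z_j\Bigr\Vert^2\le\frac{2\beta^2}k\sum_j|\mu_j-\lambda_j|\le\frac{4\beta^2}k\,.\qedhere
\]
\end{proof}

\begin{lemma}[Residual on the convex hull]\label{lem:hull}
For all $y\in\YY$ and $x\in K_{2\delta}(y)$ we have $\norm{\Fo(x)-y}\le6\sqrt{\kappa(\delta)}\,\delta$.
\end{lemma}

\begin{proof}
By continuity we may assume that $x$ is a finite convex combination of points in $E_{2\delta}(y)$. Lemma~\ref{lem:short} applies with $k=\kappa(\delta)$ and $\beta=k\delta$. It gives a convex combination $x'$ of at most $3k$ points $x_j\in E_{2\delta}(y)$ with $\norm{\Fo(x)-\Fo(x')}\le2\sqrt k\,\delta$. By monotonicity, $\Fo_i(x')$ lies between the smallest and the largest of the numbers $\Fo_i(x_j)$. Therefore
\[
\norm{\Fo(x')-y}^2\le\sum_i\max_j|\Fo_i(x_j)-y_i|^2\le\sum_j\norm{\Fo(x_j)-y}^2\le12k\delta^2\,.
\]
It remains to note that $2+\sqrt{12}<6$.
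\end{proof}

\subsection{A data-consistency layer}\label{sec:layer}

The set $K_t(y)$ may jump as $y$ varies. Averaging over the radius removes the jumps.

\begin{definition}[Consistency layer]
With $t_0(y)\coloneqq\max\set{\delta,\dist(y,\Fo(\DD))}$ and $L_s(y)\coloneqq K_{t_0(y)+s}(y)$ we define
\[
\layer_\delta(y,z)\coloneqq\frac1\delta\int_0^\delta\pr_{L_s(y)}(z)\,\mathrm ds\qquad\text{for }y\in\YY,\ z\in\XX\,.
\]
\end{definition}

\begin{theorem}[Consistency without loss of accuracy]\label{thm:layer}
The mapping $\layer_\delta\colon\YY\times\XX\to\DD$ is well defined, continuous, and $1$-Lipschitz in $z$. If $x\in\DD$ and $\norm{\Fo(x)-y}\le\delta$, then for all $z\in\XX$
\begin{align}
\norm{\layer_\delta(y,z)-x}&\le\norm{z-x}\,,\label{eq:acc}\\
\norm{\Fo\layer_\delta(y,z)-y}&\le6\sqrt{\kappa(\delta)}\,\delta\,.\label{eq:res}
\end{align}
In particular, $\disc(\delta)\le6\sqrt{\kappa(\delta)}\,\delta$.
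\end{theorem}

\begin{proof}
For nonempty closed convex sets $K\subseteq K'$, the variational inequality for $\pr_{K'}$, tested with $\pr_K(z)$, gives
\begin{equation}\label{eq:nested}
\norm{\pr_K(z)-\pr_{K'}(z)}^2\le\dist(z,K)^2-\dist(z,K')^2\,.
\end{equation}
Fix $y$ and $z$. The sets $L_s(y)$ are nonempty for $s>0$ and increase with $s$. Hence $\varphi(s)=\dist(z,L_s(y))^2$ is monotone, and it is continuous outside a countable set. By \eqref{eq:nested} the integrand is continuous wherever $\varphi$ is. It takes values in the bounded closed convex set $\DD$, so the average exists and lies in $\DD$. It is $1$-Lipschitz in $z$ because each projection is.

The function $t_0$ is $1$-Lipschitz. For $2\norm{y'-y}\le\eta<s$ we thus have
\[
L_{s-\eta}(y)\subseteq L_s(y')\subseteq L_{s+\eta}(y)\,.
\]
By \eqref{eq:nested}, both $\pr_{L_s(y')}(z)$ and $\pr_{L_s(y)}(z)$ are within $(\varphi(s-\eta)-\varphi(s+\eta))^{1/2}$ of $\pr_{L_{s+\eta}(y)}(z)$. As $y'\to y$, the integrands therefore converge at every continuity point of $\varphi$. Dominated convergence gives continuity in $y$, and joint continuity follows from the Lipschitz bound in $z$.

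If $x\in E_\delta(y)$, then $t_0(y)=\delta$ and $x\in L_s(y)\subseteq K_{2\delta}(y)$ for $0<s\le\delta$. Hence $\layer_\delta(y,x)=x$, which implies \eqref{eq:acc}. Moreover $\layer_\delta(y,z)\in K_{2\delta}(y)$, and Lemma~\ref{lem:hull} gives \eqref{eq:res}.
\end{proof}

Now let $\Uo_\delta\colon\YY\to\XX$ be any continuous reconstruction networks and define
\begin{equation}\label{eq:net}
\Ro_\delta(y)\coloneqq\layer_\delta(y,\Uo_\delta(y))\,.
\end{equation}
By \eqref{eq:acc}, every error estimate for $\Uo_\delta$ on a subset of $\DD$ holds for $\Ro_\delta$ with the same constant. This includes the convergence rates of \cite{BHHS}. In addition, \eqref{eq:net} regularizes a right inverse of $\Fo$ even if the networks $\Uo_\delta$ do not.

\begin{theorem}[Convergence]\label{thm:conv}
Let $y\in\Fo(\DD)$ and $\norm{y_m-y}\le\delta_m\to0$. Suppose that $\Uo_{\delta_m}(y_m)$ converges to some $z\in\XX$. Then $\Ro_{\delta_m}(y_m)\to\pr_{E_0(y)}(z)$. In particular, if $\Uo_\delta=\Uo$ is one continuous network, then $(\Ro_\delta)_{\delta>0}$ is a regularization of the right inverse $\Ro_0(y)\coloneqq\pr_{E_0(y)}(\Uo(y))$.
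\end{theorem}

\begin{proof}
The solution set $E_0(y)$ is closed and convex, since each equation $\Fo_i(x)=y_i$ confines $(\Ao x)_i$ to a closed interval. By the Lipschitz bound it suffices to consider $\layer_{\delta_m}(y_m,z)$. Let $x_m$ be the projection of $z$ onto $K_{2\delta_m}(y_m)$. All sets occurring in the integral lie between $E_0(y)$ and $K_{2\delta_m}(y_m)$, so \eqref{eq:nested} gives
\[
\norm{\layer_{\delta_m}(y_m,z)-\pr_{E_0(y)}(z)}^2\le\dist(z,E_0(y))^2-\norm{z-x_m}^2\,.
\]
Lemma~\ref{lem:hull} and \eqref{eq:kappa} show that $\Fo(x_m)\to y$. Each $\Fo_i$ is weakly continuous and $\DD$ is weakly compact. Hence every subsequence of $(x_m)$ has a weak cluster point in $E_0(y)$. This implies $\liminf_m\norm{z-x_m}\ge\dist(z,E_0(y))$, which completes the proof.
\end{proof}

\begin{remark}
For $\Ao=\id$, the limit $\Ro_0$ is the saturation network of \cite[Section 5.1]{BHHS}, apart from the constraint $x\in\DD$. It need not be continuous. For $C=(-\infty,1]$, $\DD=[0,2]$ and $\Uo\equiv2$ we get $\Ro_0(y)=y$ for $y<1$ and $\Ro_0(1)=2$. Theorem~\ref{thm:conv} covers such limits, whereas the analysis in \cite{BHHS} assumes a Lipschitz continuous limiting network.
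\end{remark}

\subsection{Optimality of the rate}

\begin{theorem}[Optimality for every spectrum]\label{thm:sharp}
For every sequence $\sigma_1\ge\sigma_2\ge\dots\ge0$ there are an operator $\Ao$ with these singular values and a box $C$ with the following property. If $\DD\supseteq B_\rho$, $0<\delta\le\rho\sigma_1$ and $N\ge1$, then
\[
\disc_N(\delta)\ge\frac1{12}\sqrt{\frac{\kappa(\delta)}N}\;\delta\,.
\]
\end{theorem}

\begin{proof}
Let $\YY$ be the orthogonal sum of blocks $\R^{k+1}$ for $k=1,2,4,8,\dots$. In each block the sensors $1,\dots,k$ have range $(-\infty,0]$ and sensor $0$ has range $\R$. Let $f_k,\dots,f_{2k-1}$ be an orthonormal basis of the hyperplane
\[
H_k\coloneqq\set{w\in\R^{k+1}\mid w_0=(w_1+\dots+w_k)/\sqrt k}\,.
\]
On $\XX=\ell^2(\mathbb N)$ define $\Ao e_j=\sigma_jf_j$. This operator has the prescribed singular values.

Since $\delta\le\rho\sigma_1$, we have $\kappa(\delta)\ge2$. Let $k$ be the power of two with $2k\le\kappa(\delta)<4k$. Then $\rho\sigma_{2k-1}\ge(2k-1)\delta\ge k\delta$, so $\Ao(\DD)$ contains every $w\in H_k$ with $\norm w\le k\delta$. Put $\zeta=\delta/6$ and $h=\sqrt k\,\zeta$. For $u\in[0,h]^k$ define data supported in this block by
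\[
y_j(u)=-\zeta-u_j\quad(1\le j\le k)\,,\qquad y_0(u)=2h+\frac1{\sqrt k}\sum_{j=1}^ky_j(u)\,.
\]

Suppose that $u_i=0$. Adding $2\sqrt k\,h$ to entry $i$ of $y(u)$ gives a vector $w\in H_k$ with $w_i>0$, and thus $\norm{\pr_C(w)-y(u)}=\zeta$. The vector $(w_1,\dots,w_k)$ has norm at most $\sqrt k(\zeta+h)+2\sqrt k\,h\le4k\zeta$, and the same bound holds for $|w_0|$. Hence $\norm w\le4\sqrt2\,k\zeta\le k\delta$, and $y(u)$ is $\delta$-admissible.

Apply Lemma~\ref{lem:alt} with $p=1$ and $\eps>\disc_N(\delta)$. In case \ref{a1} we get $\eps>\zeta\sqrt{k/N}=h/\sqrt N$. In case \ref{a2}, if $x$ saturates one of the $k$ sensors, then $\eps>h$. If it saturates none, then the block of $\Fo(x)$ lies in $H_k$ and $\eps>\dist(y(u),H_k)=\sqrt2\,h$. The theorem follows from $h\ge\sqrt{\kappa(\delta)}\,\delta/12$.
\end{proof}

\begin{example}[Rates]
Let $\DD=B_\rho$. By Theorems~\ref{thm:layer} and~\ref{thm:sharp}, the best rate valid for all problems with $\sigma_k\asymp k^{-s}$, $s\ge0$, is $\delta^{(2s+1)/(2s+2)}$. For exponentially decaying singular values it is $\delta\sqrt{\log(1/\delta)}$. The worst rate $\sqrt\delta$ occurs for $\sigma_k\equiv1$, where the operator constructed above is an isometry. Thus the barrier is not caused by ill-conditioning of $\Ao$.
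\end{example}

\section{The saturated Radon transform}\label{sec:radon}

So far the operator or the box was chosen to be unfavorable. We now show that the barrier is present for the tomographic problem of \cite{BHHS}, which we model by strip integrals.

Let $\XX=L^2(\Omega)$ for the unit disc $\Omega$, and let $\theta_1,\dots,\theta_q$ with $q\ge2$ be pairwise linearly independent unit vectors. Divide $[-1,1]$ into $n\ge2$ detector cells $\Delta_1,\dots,\Delta_n$ of length $d=2/n$ and set
\[
(\Ao x)_{r,j}\coloneqq\frac1d\int_{\set{\xi\in\Omega\,\mid\,\xi\cdot\theta_r\in\Delta_j}}x(\xi)\,\mathrm d\xi\,,\qquad\Fo(x)\coloneqq\min\set{\Ao x,1}\,.
\]
We regard the $r$-th projection $y_r$ of a sinogram $y$ as a step function on $[-1,1]$ and use the norm $\norm y^2=\sum_r\int y_r^2$. Multiplication by $\sqrt d$ identifies this with the setting of \eqref{eq:ip}.

All chords of $\Omega$ have length at most $2$, so $\norm{(\Ao x)_r}\le\sqrt2\,\norm x$. Moreover, all projections of an image have the same mass $\int(\Ao x)_r=\int_\Omega x$. Since $\Fo(x)_2\le(\Ao x)_2$ and $\Fo(x)_1=(\Ao x)_1-((\Ao x)_1-1)_+$, the Cauchy--Schwarz inequality gives
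\begin{equation}\label{eq:mass}
\int y_2-\int y_1\le2\norm{\Fo(x)-y}+\int\bigl((\Ao x)_1-1\bigr)_+\qquad\text{for all }x,y\,.
\end{equation}
In words, mass missing from the first projection must be hidden in its saturated cells.

\subsection{Small noise}

\begin{theorem}[Loss factor at fixed resolution]\label{thm:small}
Let $\DD=\XX$ and $0<\delta\le n^{-3/2}/2$. Then
\[
\sqrt{n-1}\,\delta\le\disc(\delta)\le\sqrt{2n}\,\delta\,.
\]
\end{theorem}

\begin{proof}
A sinogram $z$ lies in $\ker\Ao^*$ if and only if $\sum_rz_r(\xi\cdot\theta_r)=0$ almost everywhere in $\Omega$. A jump of $z_r$ produces a jump across a chord, and the other summands are constant near all but finitely many points of this chord. Hence $\ker\Ao^*$ consists of the sinograms with constant projections that sum to zero. The circuits are therefore the unions of two complete projections, and Theorem~\ref{thm:circuit} gives the upper bound. It also follows that $\range\Ao$ consists of all sinograms whose projections have equal mass.

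For the lower bound let $J$ consist of the first $n-1$ cells of the first projection. Put $\zeta=\delta/\sqrt d$, $h=1$ and $\mu=1/n$. Define $y_{1,j}(u)=1-\zeta-u_j$ for $j<n$ and $y_{1,n}(u)=0$. For $r\ge2$ let $y_r(u)$ be the constant $(\mu+\int y_1(u))/2$, which is less than $1$. If $u_j=0$, then adding $\mu/d$ to the entry $(1,j)$ gives a sinogram in $\range\Ao$. After saturation it differs from $y(u)$ only in that entry, and by at most $\zeta$. So $y(u)$ is $\delta$-admissible.

Apply Lemma~\ref{lem:alt} with $p=N=1$. In case \ref{a1} we get $\eps>\zeta\sqrt{(n-1)d}=\sqrt{n-1}\,\delta$. In case \ref{a2} every saturated cell of the first projection has a nonpositive datum. If there is such a cell, then $\eps>\sqrt d$. If there is none, then \eqref{eq:mass} gives $\eps>\mu/2$. Both numbers are at least $1/(2n)\ge\sqrt n\,\delta$.
\end{proof}

For $n=288$, the number of detector values per angle in \cite{BHHS}, the best possible $\tau$ in \eqref{eq:dc} thus lies between $16.9$ and $24$ for small noise in this model.

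\subsection{The square root barrier}

The images in the previous proof may change sign and may have large norm. The next result only uses data of nonnegative images of bounded norm, and it is uniform in the resolution and the noise level.

\begin{theorem}[Square root barrier]\label{thm:radon}
Let $\rho\ge3$ and $\set{x\in B_3\mid x\ge0}\subseteq\DD\subseteq B_\rho$. There are $n_0,c_1,c_2>0$, depending only on $\rho$ and $\theta_1,\dots,\theta_q$, such that
\[
\frac{c_1}{\sqrt N}\,\min\set{\sqrt n\,\delta,\sqrt\delta}\le\disc_N(\delta)\le c_2\min\set{\sqrt n\,\delta,\sqrt\delta}
\]
for all $n\ge n_0$, $0<\delta\le1$ and $N\ge1$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:layer} and \eqref{eq:kappa}, because $\rank\Ao\le qn$ and $\norm\Ao\le\sqrt{2q}$. For the lower bound set
\[
s=\min_{r\ne r'}|\det(\theta_r,\theta_{r'})|\,,\qquad b=\frac s{16q}\,,\qquad a=\frac{sb}6\,,\qquad n_0=\frac8a\,,
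\]
so that $d\le a/4$.

\emph{Step 1: Reduction to two angles.} Let $x_0$ be the sum over $r\ge3$ of the indicator functions of the strips $\set{\xi\in\Omega\mid|\xi\cdot\theta_r|\le2b}$. Each strip has area at most $8b$, and two of them meet in area at most $16b^2/s$. Hence $\norm{x_0}^2\le8bq+16b^2q^2/s\le1$. Put $v=\Ao x_0$. A line orthogonal to $\theta_1$ or $\theta_2$ meets each strip in length at most $4b/s$, so $0\le v_1,v_2\le1/4$. For $r\ge3$ we have $v_r\ge1$ on every cell that meets $[-b,b]$, since such a cell lies in $[-2b,2b]$ and the corresponding chords are longer than $1$.

For a function $f\ge0$ which is constant on cells and supported in $[-a,a]$, define
\[
x_f(\xi)\coloneqq x_0(\xi)+\frac{|\det(\theta_1,\theta_2)|}{6a}\,f(\xi\cdot\theta_1)\,\mathbf 1_{[-3a,3a]}(\xi\cdot\theta_2)\,.
\]
The added term is nonnegative and supported in the disc of radius $4a/s\le b$. For $r\ge3$ it therefore only affects cells that $x_0$ already saturates. Using the coordinates $(\xi\cdot\theta_1,\xi\cdot\theta_2)$ we obtain $\norm{x_f}\le1+\norm f/\sqrt{6a}$ and
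\begin{equation}\label{eq:xf}
(\Ao x_f)_1=v_1+f\,,\qquad(\Ao x_f)_2=v_2+\psi\int f\,,\qquad\Fo(x_f)_r=\Fo(x_0)_r\quad(r\ge3)\,.
\end{equation}
Here $\psi$ consists of the cell averages of $\mathbf 1_{[-3a,3a]}/(6a)$, so $0\le\psi\le1/(6a)$ and $\int\psi=1$.

\emph{Step 2: A family of data.} Let $J$ consist of the $k$ cells of the first projection that lie in $[-a,a]$. Then $a\le kd\le2a$. Put
\[
p=\Bigl\lceil\frac{a\delta}{4d}\Bigr\rceil\,,\qquad\gamma=pd\,,\qquad\zeta=\frac\delta8\sqrt{\frac a\gamma}\,,\qquad\mu=a\sqrt\gamma\,,\qquad h=\frac14\,.
\]
We have $a\delta/4\le\gamma\le d+a\delta/4\le a/2$. It follows that $p\le k/2$, $\zeta\le1/4$ and $\mu\le a$. For $u\in[0,h]^J$ let $f_u$ equal $1-\zeta-u_j-v_{1,j}$ on the cell $j\in J$ and zero on all other cells. Then $0\le f_u\le1$. Define
\[
y_1(u)=v_1+f_u\,,\qquad y_2(u)=v_2+\Bigl(\mu+\int f_u\Bigr)\psi\,,\qquad y_r(u)=\Fo(x_0)_r\quad(r\ge3)\,.
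\]
These data depend continuously on $u$. They satisfy $y_2(u)\le3/4$ and $\int y_2(u)-\int y_1(u)=\mu$.

Suppose that $u$ vanishes on $p$ cells. Let $G$ be their union and $f=f_u+(\mu/\gamma)\mathbf 1_G$. Then $\norm f\le\sqrt{2a}+a\le3\sqrt a$, so $\norm{x_f}\le3$ and $x_f\in\DD$. By \eqref{eq:xf}, the sinogram $\Fo(x_f)$ differs from $y(u)$ only on the set $G$ in the first projection, and there by at most $\zeta$. As $\zeta\sqrt\gamma\le\delta$, the data $y(u)$ are $\delta$-admissible.

\emph{Step 3: The alternative.} Let $\eps>\disc_N(\delta)$ and take $u$ and $x$ from Lemma~\ref{lem:alt}. In case \ref{a1} at least $k/(2N)$ cells have error at least $\zeta$. Using $\gamma\le3\max\set{1/n,\delta}$ we get
\[
\eps>\zeta\sqrt{\frac{kd}{2N}}\ge\frac{a\delta}{8\sqrt{2N\gamma}}\ge\frac a{20\sqrt N}\,\min\set{\sqrt n\,\delta,\sqrt\delta}\,.
\]
In case \ref{a2} let $W$ be the union of all cells of the first projection that $x$ saturates. On $W$ we have $y_1(u)\le3/4$, because $u_j=1/4$ for saturated cells in $J$ and $y_1(u)\le1/4$ outside $J$. Hence $|W|\le16\eps^2$. Now \eqref{eq:mass} yields
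\[
\frac{a^{3/2}}2\sqrt\delta\le\mu\le2\eps+|W|^{1/2}\norm{(\Ao x)_1}\le(2+4\sqrt2\,\rho)\,\eps\le7\rho\,\eps\,.
\]
Both cases give the lower bound with $c_1=a^{3/2}/(14\rho)$.
\end{proof}

\begin{corollary}[Discrepancy principle]
In the setting of Theorem~\ref{thm:radon}, suppose that a method satisfies \eqref{eq:dc} by selecting, according to any rule, among $N$ continuous reconstructions with values in $\DD$. Then $N\ge(c_1/\tau)^2\min\set{n,1/\delta}$.
\end{corollary}

\begin{proof}
The hypothesis gives $\disc_N(\delta)\le\tau\delta$. Compare this with the lower bound.
\end{proof}

In particular, a geometric grid of $\mathcal O(\log(1/\delta))$ regularization parameters does not suffice for small $\delta$ and $n\ge1/\delta$.

\section{Conclusion}

We determined how well continuous reconstructions can fit noisy saturated measurements. Neither a linear operator nor saturation alone causes a loss, but their composition does. The loss is governed by the circuits of the measurement matrix and, on bounded sets, by the singular values. For the saturated sparse angle Radon transform the optimal residual is of order $\min\set{\sqrt n\,\delta,\sqrt\delta}$, and any trained network can be corrected to this level without increasing its error. A residual well above the noise level therefore need not indicate poor training.

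Our lower bounds concern worst case noise, as in \cite{BHHS}, and make no statement about typical random noise. The constants in Theorem~\ref{thm:radon} are not optimized and deteriorate with the number of angles. The optimal rate when angles and detector cells are refined together remains open. We also do not know an efficient way to evaluate $\layer_\delta$, or another efficient method that attains the bound \eqref{eq:res} for every operator.

\end{document}
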